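# A short analysis of skipped Count-Min sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Madeira, Muthukrishnan and Ye showed that a Count-Min sketch can ignore a bounded fraction of the weight of a stream and still answer point queries and find heavy hitters. We give a short, self-contained proof of this result, for nonnegative streams fixed independently of the hash functions. Its accuracy guarantees all follow, for the original algorithms, from a single random variable per item. Its time bounds follow too, with unit weights for the update speedup and with two necessary corrections.

We also shorten the derivation of their separate self-join bound, under the sketch-accuracy premise that they use. We remove that premise only for CountSketch, integer weights and skipping rates up to $1/14$.

## 1. Introduction

A sketch spends much of its update time on hashing. The *skipped sketches* of [2] save this work by discarding updates for as long as the discarded weight stays within a budget. When the budget is a fraction $\varepsilon'$ of the stream's weight, point queries and heavy hitters lose at most that fraction in accuracy.

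We take this guarantee, with its costs, as the main result of [2]. It is stated there in Theorems 1, 2, 4 and 5. The proof imports the Count-Min point query theorem, the analysis of the Count-Min heap, and the correctness of majority voting. It then argues separately that a heavy hitter is likely to hold a majority in some bucket.

One quantity does all these jobs. Suppose an item shares a bucket with other items of total weight $X$. The bucket's counter overestimates the item's sketched weight by exactly $X$, and its voting counter underestimates that weight by at most $X$. So a row with small $X$ both finds the item and measures it. This paper contributes the following.

1. We prove every accuracy claim of Theorems 1, 2, 4 and 5 of [2], for the original algorithms and arbitrary nonnegative weights. No sketching or voting theorem is imported, and neither a majority lemma nor a separate majority event is needed.

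2. We treat conservative and aggressive skipping as one rule, and obtain the update times for unit weights from one inequality. Two stated time bounds fail as written. The aggressive update time needs an additive constant, and the heavy hitter scan needs a small change to meet its query time. We prove the corrected bounds.

3. We derive the self-join bound, Theorem 3 of [2], from the triangle inequality, assuming as [2] does that the sketch is accurate on the retained updates. That assumption is not automatic, and we remove it only in the restricted case named in the abstract.

The bucket inequalities we use are known [9], and for point queries alone our argument is the standard one [6]. The simplification lies in reaching these inequalities directly and drawing the whole result from them.

Section 2 fixes notation, Section 3 proves two lemmas, and Section 4 applies them. Section 5 compares earlier proofs and Section 6 concludes.

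## 2. Preliminaries

The stream consists of updates $(i_s,c_s)$ with items from a domain of size $N\ge2$ and weights $c_s>0$. Updates of weight zero can be ignored. The stream and the query time $t\ge1$ are fixed independently of the hash functions.

Let $V_s$ be the vector of item weights after $s$ updates. Write $V_s=L_s+R_s$, where $L_s$ is the sketched part and $R_s$ the skipped part. We omit the subscript at time $t$. The $L_1$ and $L_2$ norms are written $|\cdot|$ and $\|\cdot\|$. Logarithms are binary, space is counted in words, and a hash evaluation takes constant time.

### 2.1. The Count-Min Sketch

For $0<\varepsilon<1$, the sketch [6] has $d$ rows of $w=\lceil e/\varepsilon\rceil$ buckets. The rows use independent hash functions $h_j$ with $\Pr[h_j(i)=h_j(k)]\le 1/w$ for $i\ne k$. Sketching $(i,c)$ adds $c$ to the counter of bucket $h_j(i)$ in each row $j$. We write $C_j(i)$ for that counter. A *point query* returns
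$$\tilde V[i]=\min_j C_j(i).$$

### 2.2. Voting Counters

The CM+MG sketch of [2] also keeps in each bucket a stored item and a weight $\mathit{freq}$, initially zero. They are updated by weighted majority voting [3, 8]. When $(i,c)$ reaches the bucket:

- If $i$ is the stored item, $c$ is added to $\mathit{freq}$.
- Otherwise the amount $\min(c,\mathit{freq})$ is *cancelled* from both $c$ and $\mathit{freq}$. If some of $c$ remains, $i$ becomes the stored item and the remainder becomes $\mathit{freq}$.

These are rules (A)–(C) of [2]. Let $U_j(i)$ be the value of $\mathit{freq}$ in bucket $h_j(i)$ of row $j$ if that bucket stores $i$, and zero otherwise. Thus $U_j(i)$ is the uncancelled weight of $i$ in row $j$.

## 3. Skipped Sketches

Fix a budget $0\le\rho<1$ and a threshold $T\ge0$. The algorithm alternates between two phases, starting with the first.

**Sketching Phase.** Updates are sketched until their total weight in this phase exceeds $T$.

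**Skipping Phase.** Update $s$ is skipped if $|R_{s-1}|+c_s\le\rho|V_s|$. Otherwise it opens a new sketching phase.

Conservative skipping at rate $\varepsilon'<1$ is the case $\rho=\varepsilon'$. Aggressive skipping at rate $\varepsilon'\ge1$ tests whether $|R_{s-1}|+c_s\le\varepsilon'|L_{s-1}|$, which rearranges to the case $\rho=\varepsilon'/(1+\varepsilon')$. (The aggressive test printed in [2] omits the factor $\varepsilon'$ that its analysis uses. Read literally, it is the case $\rho=1/2$.) When $\rho=0$, nothing is skipped.

**Lemma 1.** *We have $|R|\le\rho|V|$, and hence, for every item $i$,*
$$V[i]-\rho|V|\le L[i]\le V[i].\tag{1}$$
*If all weights are 1, then $|L|\le(1-\rho)t+T+1$.*

PROOF. Each skip respects the budget, and the budget never decreases. This proves the first claim.

For the second, let the latest sketching phase begin with update $s$. Either $s=1$ or $|R_{s-1}|+1>\rho s$. In both cases $|L_{s-1}|=s-1-|R_{s-1}|\le(1-\rho)s$. The phase itself sketches at most $T+1$ updates. ■

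Suppose a sketched update costs $O(d)$ amortized time and a skipped one costs $O(1)$. For unit weights the total time is then $O(t+d|L|)$. Apart from a one-time cost of $O((T+1)d)$, Lemma 1 gives the amortized update time
$$O\big(1+(1-\rho)d\big)=O\big(\rho+(1-\rho)d\big).\tag{2}$$

Now define the weight colliding with $i$ in row $j$, and its minimum over the rows:
$$X_j(i)=\sum_{k\ne i:\ h_j(k)=h_j(i)}L[k],\qquad X(i)=\min_jX_j(i).$$

**Lemma 2.** *Every item $i$ satisfies*
$$L[i]-X(i)\ \le\ \max_jU_j(i)\ \le\ L[i]\ \le\ \tilde V[i]\ =\ L[i]+X(i).\tag{3}$$
*Moreover, $\Pr[X(i)>x|V|]\le(wx)^{-d}$ for every $x>0$.*

PROOF. In row $j$, the bucket of $i$ receives weight $L[i]$ from $i$ and weight $X_j(i)$ from other items. So $C_j(i)=L[i]+X_j(i)$. Weight of $i$ is cancelled only together with an equal weight of other items, so $L[i]-X_j(i)\le U_j(i)\le L[i]$. Taking the best row gives (3).

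The skipping rule never reads a hash value, so $L$ is a fixed vector and $\mathbf E X_j(i)\le|V|/w$. By Markov's inequality, $X_j(i)>x|V|$ has probability at most $1/(wx)$. The $d$ rows are independent. ■

**Example.** A bucket receives $(a,5),(b,3),(c,4),(a,6)$. Item $a$ has weight 11 and collides with weight 7. The counter ends at $11+7$, and the bucket stores $a$ with $\mathit{freq}=11-7$.

## 4. Applications

Throughout, $0<\delta<1$.

### 4.1. Data Summarization

The Skipped Count-Min sketch (SCM) runs the rule of Section 3 in front of a Count-Min sketch with $d=\lceil\log(1/\delta)\rceil$. The following covers Theorems 1 and 2 of [2].

**Theorem 1.** *For each item $i$, SCM always has $\tilde V[i]\ge V[i]-\rho|V|$, and has $\tilde V[i]\le V[i]+\varepsilon|V|$ with probability at least $1-\delta$. It uses $O(d/\varepsilon)$ space and $O(d)$ query time. For unit weights its amortized update time is (2).*

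PROOF. Combine (1) and (3). By Lemma 2, $X(i)>\varepsilon|V|$ has probability at most $e^{-d}\le\delta$. There are $wd$ buckets, and a query or a sketched update visits $d$ of them. ■

For aggressive skipping, (2) is $O(1+d/\varepsilon')$. This is the bound $O(d/\varepsilon')$ of [2] whenever $\varepsilon'=O(d)$. The constant cannot be dropped in general, since each skipped update is tested.

### 4.2. Heavy Hitters

Let $\varepsilon<\phi\le1$ and $d=\lceil\log(N/\delta)\rceil$. Put
$$\tau=\big(\phi-\tfrac34\varepsilon\big)|V|,$$
which exceeds both $(\phi-\varepsilon)|V|$ and $\phi|V|/4$. We analyze three procedures together. The first two are from [2].

**SCMHeap.** After sketching an update to $i$ at time $s$, compute its point estimate. If this is at least $\phi|V_s|$, store $i$ in a heap with the estimate as its key, replacing any older key. After every update $s$, delete the keys below $\phi|V_s|$. The answer is the content of the heap.

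**SCM+MG, original scan.** For each bucket with counter at least $\phi|V|$, run a point query on the stored item $i$. Report $i$ if $\tilde V[i]\ge\phi|V|$.

**SCM+MG, direct scan.** Report the stored item of each bucket with $\mathit{freq}\ge\tau$.

**Accuracy Analysis.** The next theorem gives the accuracy claims of Theorem 5 of [2] and, with $\rho=0$, of its Theorem 4.

**Theorem 2.** *With probability at least $1-\delta$, each procedure reports every item with $V[i]\ge(\phi+\rho)|V|$ and no item with $V[i]\le(\phi-\varepsilon)|V|$.*

PROOF. Let $H=\{i:L[i]\ge\phi|V|\}$ and $B=\{i:L[i]\ge\tau\}$. By (1), it suffices to show that the answer contains $H$ and lies in $B$.

Let $G$ be the event that $X(i)\le\frac34\varepsilon|V|$ for all $i$. Since $\frac34\varepsilon w>2$, Lemma 2 gives $\Pr[G]\ge1-N2^{-d}\ge1-\delta$. Assume $G$.

A reported item has $\tilde V[i]\ge\phi|V|$ or $\max_jU_j(i)\ge\tau$. (For the heap, a key is an earlier estimate, and estimates only grow.) Either way, (3) puts it in $B$.

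Conversely, let $i\in H$. By (3), some bucket stores $i$ with $\mathit{freq}\ge\tau>0$, and all counters of $i$ are at least $\phi|V|$. So both scans report it. Its last sketched update gives it a heap key of at least $L[i]\ge\phi|V|$, and this key survives to time $t$. ■

**Time & Space Analysis.** The original scan does not meet the $O(d/\varepsilon)$ query time stated in [2]. Take $m$ items of equal weight, $\phi=2\varepsilon=1/m$ and $\rho=0$. In each row, each item is alone in its bucket with probability at least $1-m/w>1/2$. So the scan makes at least $md/2$ point queries in expectation, at a cost of $\Omega(d^2/\varepsilon)$. The direct scan attains the stated bound on the same data structure.

**Theorem 3.** *For unit weights, SCMHeap and SCM+MG have amortized update time (2). For all weights:*

- *SCM+MG uses $O(d/\varepsilon)$ space, and the direct scan takes $O(d/\varepsilon)$ time.*
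- *SCMHeap uses $O(d/\varepsilon)$ space at time $t$ on the event $G$. It returns its heap in constant time, and lists it in constant time per item.*

PROOF. A sketched update visits $d$ buckets. The heap has at most $N$ entries, which we index by a balanced search tree. So a heap operation costs $O(\log N)=O(d)$, and inspecting the minimum costs $O(1)$. Charging deletions to insertions gives (2).

The buckets take $O(wd)$ space, and $B$ has at most $4/\phi$ items. The heap is itself the answer, so on $G$ it lies in $B$. The answer of the direct scan always lies in $B$, by (3). To avoid duplicates, on first reporting $i$ we visit its $d$ buckets and mark those that store it. The scan then costs $O(wd+d/\phi)=O(d/\varepsilon)$. ■

For a worst-case space bound, SCMHeap can evict a smallest key whenever it holds more than $4/\phi$ entries. Some entry then lies outside $B$, and on $G$ its key is below the final threshold $\phi|V|$. So the evicted key is also below that threshold, and Theorem 2 is unaffected.

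### 4.3. Self-Join Size Estimation

For this problem [2] uses a different budget. Let $\sigma(x)\ge0$ be a sketch's estimate of $\|x\|$. Update $s$ may be skipped only if this leaves $|R_s|^2\le\varepsilon'\sigma(L_s)^2$. The output is $F=\sigma(L)^2+|R|^2$.

The proof in [2] applies the sketch's accuracy guarantee to $L$. That guarantee concerns a fixed vector, whereas here $L$ depends on the hash functions through the skipping rule. Such feedback can defeat norm sketches [1]. Part (a) below makes the premise explicit, and part (b) avoids it.

Part (b) uses CountSketch [4]. Here $\sigma(x)=\operatorname{median}_j\|S_jx\|$ over an odd number of rows, and each column of $S_j$ is a random signed standard basis vector. We need the following result of Chou, Lei and Nakkiran [5, Theorem 3.1 and Corollary 3.2]. Take sufficiently many rows, $O(\log(1/\delta))$, of sufficient width, $O(1/\varepsilon^2)$, with 8-wise independent hashing. Then for any fixed stream with positive integer weights, with probability at least $1-\delta$,
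$$\big|\sigma(V_s)^2-\|V_s\|^2\big|\le\varepsilon\|V\|^2\quad\text{for all }s\le t.\tag{4}$$

**Theorem 4.** *The bounds $\frac{1-\varepsilon}2\|V\|^2\le F\le(2+2\varepsilon)\|V\|^2$ hold:*

*(a) for $\varepsilon'\le1$, whenever $\sigma(L_s)^2\in(1\pm\varepsilon)\|L_s\|^2$ at the query time and at the time of the last skip, if any;*

*(b) for $\varepsilon'\le1/14$, integer weights and the CountSketch above, with probability at least $1-\delta$.*

PROOF. (a) Each of the two terms of $F$ is at most $(1+\varepsilon)\|V\|^2$. In the other direction,
$$\|V\|^2\le(\|L\|+|R|)^2\le2\big(\|L\|^2+|R|^2\big)\le\frac{2F}{1-\varepsilon}.$$

(b) Assume (4). Since $\|S_jR_s\|\le|R_s|\le|R|$ in every row, we have $|\sigma(V_s)-\sigma(L_s)|\le|R|$, however the skips were chosen. Hence
$$(1-\varepsilon)\|V\|^2\le\sigma(V)^2\le(\sigma(L)+|R|)^2\le2F.$$
Let $A=\max_{s\le t}\sigma(L_s)$. Then $|R|\le\sqrt{\varepsilon'}A$ and $A\le\sqrt{1+\varepsilon}\,\|V\|+|R|$. Therefore
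$$F\le(1+\varepsilon')A^2\le\frac{1+\varepsilon'}{(1-\sqrt{\varepsilon'})^2}\,(1+\varepsilon)\|V\|^2.$$
The fraction is at most 2 when $\varepsilon'\le7-4\sqrt3$, and $1/14<7-4\sqrt3$. ■

The lower constant $(1-\varepsilon)/2$ is slightly better than the $1/2-\varepsilon$ of [2].

## 5. Related Work

The skipping framework and CM+MG are due to [2]. The Count-Min sketch, its heap, the argument that the heap retains heavy items, and the probability bound in Lemma 2 are due to Cormode and Muthukrishnan [6]. Cancelling distinct items against each other is the idea behind the algorithms of Boyer and Moore [3] and of Misra and Gries [8].

The closest later analysis we know is that of MV-Sketch, by Tang, Huang and Lee [9]. It has the same bucket update as CM+MG, a sharper point estimate, and no skipping. Its heavy hitter theorem rests on a majority lemma, a two-case bound on bucket contents, and a two-case bound on the estimate. Missed items and false reports are then bounded separately. Our inequalities for $U_j(i)$ appear there in Lemma 2 and in the proof of Lemma 4, where the lower estimate serves to detect heavy changers. Reading them directly off the cancellation rule removes the case distinctions, and using them for heavy hitters removes the majority lemma. The detection time stated in [9] is quadratic in $d$, in line with the example in Section 4.2.

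## 6. Concluding Remarks & Extensions

The $L_1$ guarantees of skipped sketches reduce to a budget bound and the single chain of inequalities (3).

The same proof also removes the dependence on $N$ when the direct scan is used. That scan never reports an item outside $B$, so the union bound in Theorem 2 need only cover the at most $1/\phi$ items of $H$. Depth $d=\lceil\log(1/(\phi\delta))\rceil$ therefore suffices.

We have neither proved nor refuted the self-join bound for all $\varepsilon'\le1$ without the premise of Theorem 4(a).

## References

[1] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *Proceedings of PODS*, 2020.

[2] S. Bhattacharyya, A. Madeira, S. Muthukrishnan, and T. Ye. How to scalably and accurately skip past streams. In *ICDE Workshops*, 2007.

[3] R. S. Boyer and J S. Moore. A fast majority vote algorithm. Technical Report ICSCA-CMP-32, University of Texas at Austin, 1981.

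[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proceedings of ICALP*, pages 693–703, 2002.

[5] C.-N. Chou, Z. Lei, and P. Nakkiran. Tracking the $\ell_2$ norm with constant update time. In *Proceedings of APPROX/RANDOM*, 2019. arXiv:1807.06479.

[6] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[7] G. Cormode and S. Muthukrishnan. Summarizing and mining skewed data streams. In *Proceedings of SDM*, 2005. (The source of the self-join sketch used in [2].)

[8] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2):143–152, 1982.

[9] L. Tang, Q. Huang, and P. P. C. Lee. A fast and compact invertible sketch for network-wide heavy flow detection. arXiv:1910.10441, 2019.
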